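\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}

\title{The Optimal Concentration Exponent at a Sharp Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Law, Walton and Yang showed that stochastic approximation concentrates exponentially when the gradient does not vanish at the optimum. They left open the corresponding theory of asymptotic optimality. We find the best concentration exponent over all algorithms, exactly and in every dimension. With sharpness $\kappa$ and sub-Gaussian noise of level $\sigma$, the minimax probability of missing a small ball around the optimum after $T$ queries is $\exp\{-(\mathcal E_d+o(1))\kappa^2T/\sigma^2\}$, where
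\[
\mathcal E_d=2a_d(1-a_d),\qquad a_d=\frac{2}{4-d+\sqrt{d^2+8d}} .
\]
The exponent does not depend on the radius of the ball. It decreases from $4/9$ in dimension one to $3/8$ in high dimension, so it is always below the value $1/2$ given by Cram\'er's theorem. The loss comes from kinks in the objective. For smooth convex losses that are sharp because of constraints, we give an algorithm that attains the Cram\'er exponent of every instance without knowing the noise distribution.
\end{abstract}

\section{Introduction}

An objective is \emph{sharp} if it grows at least linearly with the distance from its minimizer. \citet{LWY} showed that stochastic approximation on such objectives has exponential tails, and that the usual normal approximation does not apply. The classical theory of efficiency, which compares asymptotic covariances, then has nothing to compare. They suggested that optimality should be measured by large deviation exponents, and noted that no such theory was available. This paper determines the optimal exponent.

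There is a natural guess. If the slope is $\kappa$ and the noise has standard deviation $\sigma$, then noise cancels the slope over $T$ steps with probability about $e^{-\kappa^2T/2\sigma^2}$. We prove that this guess is correct when a smooth objective is minimized at a corner of the constraint set. It is wrong when the objective may have a kink at an unknown location. There the best algorithm attains a fraction of the guessed exponent that falls from $8/9$ to $3/4$ as the dimension grows.

We first place these results among earlier work.
\smallskip

\noindent\textit{Asymptotic Optimality.}
For smooth problems, averaged stochastic gradient descent has the optimal asymptotic covariance \citep{PJ}. \citet{DR} and \citet{DDJ} extend this to constrained and nonsmooth problems. Their covariance lives on the tangent space of an active manifold, so it is zero at a sharp minimum. At such a minimum, sample average approximation finds the exact solution except on an event of exponentially small probability \citep{SH}. That method has access to whole sample functions, while stochastic approximation sees one gradient of each.
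\smallskip

\noindent\textit{Failure Exponents for Stochastic Gradient Methods.}
Consider the probability of ending farther than $z$ from the optimum, in a domain of diameter $R$. For steps of order $1/t$, the bound of \citet{LWY} has an exponent proportional to $z$. Geometric step decay gives an exponent of order $1/\log(R/z)$ \citep{XLY,DDC,LWY}. The closest exact result is due to \citet{vP}, who finds the minimax exponent $\varepsilon^2/2R^2\sigma^2$ for an optimality gap $\varepsilon$ over all Lipschitz convex functions. On a sharp function this guarantees $\kappa^2z^2/2R^2\sigma^2$. All of these exponents vanish as $z\to0$. The optimal one does not depend on $z$.
\smallskip

\noindent\textit{Noisy Search and Feedback Coding.}
In one dimension our problem is a form of noisy bisection \citep{Hor,BZ}. See \citet{GP} for sharp constants in the dependence on accuracy, and \citet{YBR} for root finding at a jump. \citet{Ber} found that the zero-rate exponent of the binary symmetric channel with feedback is $-\log(p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3})$, and that three messages already force this value. Our constant $\mathcal E_1=4/9$ is its Gaussian counterpart. To our knowledge, the dependence on dimension and the limit $3/8$ are new. Our algorithm borrows weighted median queries from search on graphs \citep{EKS} and capped exponential weights from online learning \citep{WK}.

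\subsection{Organization}
Section \ref{sec:setting} fixes notation. Section \ref{sec:main} explains the formula for $\mathcal E_d$ and states the results. Section \ref{sec:proofs} proves the main theorem. Section \ref{sec:ex} evaluates the exponents in examples. The appendices prove the results on convex objectives and on smooth losses.

\section{Problem setting and initial assumptions}\label{sec:setting}

\noindent\textit{Basic Notation.}
The norm is Euclidean and $B(x,r)$ is a closed ball. We write $u(x)=x/\|x\|$, with $u(0)=0$. We often use
\begin{equation}\label{eq:unit}
\|u(x)-u(x')\|\le 2\|x-x'\|/\|x\|,\qquad x\ne0 .
\end{equation}
Relative entropy is denoted by $\KL$, and $Z_0,Z_1,\dots$ are independent standard normal vectors in $\mathbb R^d$.
\smallskip

\noindent\textit{Optimization Notation.}
The set $\X\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $R$. The unknown optimum is $x^\star\in\X$. A function $l$ is \emph{$\kappa$-sharp} if $l(x)-l(x^\star)\ge\kappa\|x-x^\star\|$ on $\X$.
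\smallskip

\noindent\textit{Algorithms.}
At times $t=0,\dots,T-1$ an algorithm queries a point $x_t\in\X$ and observes $c_t\in\mathbb R^d$. It then outputs $\hat x_T$. Its choices may depend on $T$, on all earlier observations and on independent randomization. The history just before $c_t$ is observed is $\F_t$. A \emph{problem} consists of $x^\star$ and the conditional laws of the observations. Whenever a construction below allows several choices, we fix a measurable rule for choosing.

\section{Main Results}\label{sec:main}

\subsection{Informal description of the main result}\label{sec:informal}

Take $\kappa=\sigma=1$. Give each candidate optimum a score: the energy $\frac12\sum_t\|\mathrm{noise}_t\|^2$ needed to explain the observations if that candidate is correct. The candidate of least score is the \emph{leader}. An algorithm must drive up the scores of all distant \emph{challengers}. To measure its progress, put weight $a$ on the leader and weight $1-a$ on the best challengers. Two situations matter.

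Suppose first that there is a single challenger. At a query between it and the leader, the two predict opposite unit gradients. Whatever is observed, the weighted score grows by at least $2a(1-a)$.

Suppose next that challengers surround the leader. Query beside the leader, in direction $e$. The observation $\beta e$ costs the leader $(1-\beta)^2/2$. It costs the average challenger only $(1+\beta^2/d)/2$, because most challengers lie in directions nearly orthogonal to $e$. For the worst $\beta$, the weighted score grows by $(1-\psi(a))/2$, where
\[
\psi(a)=\frac{a^2}{a+(1-a)/d}.
\]

On $[0,1/2]$ the first rate increases with $a$ and the second decreases. They agree when
\begin{equation}\label{eq:cross}
\psi(a)=(1-2a)^2 .
\end{equation}
Clearing the denominator and dividing by $1-a$ gives $4(d-1)a^2-(d-4)a-1=0$. The positive root and the common rate are
\[
a_d=\frac{2}{4-d+\sqrt{d^2+8d}}\in\Big(\frac14,\frac13\Big],\qquad \mathcal E_d=2a_d(1-a_d).
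\]
We will show that no other situation is worse than these two, and that noise can force any algorithm through one and then the other.

\subsection{The Optimal Exponent}

The first assumption is the gradient condition of \citet{LWY}, for a unique optimum. It holds for unbiased subgradients of a convex $\kappa$-sharp function. It also covers root finding, since the mean of $c_t$ need not be a gradient.

\begin{assumption}[Gradient Condition]
For some $\kappa>0$,
\begin{equation}\label{A1}\tag{A1}
\E[c_t\mid\F_t]^\top(x_t-x^\star)\ge\kappa\|x_t-x^\star\| .
\end{equation}
\end{assumption}

\begin{assumption}[Noise Condition]
Let $\zeta_t=(c_t-\E[c_t\mid\F_t])^\top u(x_t-x^\star)$. For some $\sigma,L>0$,
\begin{equation}\label{A2}\tag{A2}
\E[e^{s\zeta_t}\mid\F_t]\le e^{s^2\sigma^2/2}\quad\text{for all }s\in\mathbb R,\qquad \E[\|c_t\|\mid\F_t]\le L .
\end{equation}
\end{assumption}

So the noise is sub-Gaussian in the direction of the optimum. Only a first moment is needed in the other directions. Define the minimax failure probability
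\[
p_T(z)=\inf_{\text{algorithms}}\ \sup_{\text{problems satisfying \eqref{A1}, \eqref{A2}}}\Prob(\|\hat x_T-x^\star\|>z).
\]
Fix $z_0>0$ such that $\X$ contains a ball of radius greater than $2z_0$.

\begin{theorem}\label{thm:main}
a) For each $\varepsilon>0$ there is $C=C(\varepsilon,d,\kappa,\sigma,L)$ with the following property. For each $z\in(0,R]$ there is an algorithm such that, under \eqref{A1} and \eqref{A2},
\[
\Prob(\|\hat x_T-x^\star\|>z)\le\Big(\frac{2R}{z}\Big)^{C}\exp\Big\{-(\mathcal E_d-\varepsilon)\frac{\kappa^2T}{\sigma^2}\Big\}\qquad\text{for all }T .
\]

\noindent b) Let $L\ge3\kappa+\sigma\sqrt d$. There are $2d+1$ problems of the form $c_t=v(x_t)+\sigma Z_t$, satisfying \eqref{A1} and \eqref{A2}, and a constant $C'$, such that for every $T\ge1$ every algorithm has, on one of these problems,
\[
\Prob(\|\hat x_T-x^\star\|>z_0)\ge\exp\Big\{-\mathcal E_d\frac{\kappa^2T}{\sigma^2}-C'\sqrt T\Big\}.
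\]

Consequently, if $L\ge3\kappa+\sigma\sqrt d$, $z_T\le z_0$ and $\log(1/z_T)=o(T)$, then
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}-\frac1T\log p_T(z_T)=\mathcal E_d\,\frac{\kappa^2}{\sigma^2}.
\end{equation}
\end{theorem}

The limit holds at every signal-to-noise ratio. It does not involve $L$, the set $\X$ or the accuracy.

\begin{remark}[Sample Complexity]
By part a), accuracy $z$ is reached with probability $1-\delta$ once
\[
T\ge\frac{\sigma^2}{(\mathcal E_d-\varepsilon)\kappa^2}\Big(\log\frac1\delta+C\log\frac{2R}z\Big).
\]
By part b), the constant $\mathcal E_d$ cannot be increased. Taking $z=Re^{-bT}$ with $b$ small shows that linear convergence costs an arbitrarily small part of the exponent.
\end{remark}

\subsection{Convex Objectives}

For $d\ge2$, some of the mean fields in Theorem \ref{thm:main}b) are not gradients. The next result shows that convexity does not remove the loss.

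\begin{theorem}\label{thm:convex}
Let $L$ and $z_T$ be as in \eqref{eq:limit}.

\noindent a) The limit \eqref{eq:limit} is unchanged if the supremum in $p_T$ is restricted to problems where $c_t$ is an unbiased subgradient of $l(x)=\kappa\|x-x^\star\|$.

\noindent b) Restrict it instead to $c_t=\nabla l(x_t)+\sigma Z_t$, where $l$ is convex and $\kappa$-sharp and $\nabla l$ is a subgradient. Then every limit point of $-\frac{\sigma^2}{\kappa^2T}\log p_T(z_T)$ lies in
\[
\Big[\mathcal E_d,\ \min\Big\{\frac49,\ \frac38+\frac5{\sqrt d}\Big\}\Big].
\]
\end{theorem}

Thus, even for convex objectives with independent isotropic Gaussian noise, the best constant valid in all dimensions is exactly $3/8$. For comparison, the sample average objective $l(x)+\sigma\bar Z_T^\top x$, with $\bar Z_T=T^{-1}\sum_{t<T}Z_t$, is minimized at $x^\star$ whenever $\sigma\|\bar Z_T\|<\kappa$. It therefore achieves the constant $1/2$. The proof of Theorem \ref{thm:convex} is in Appendix \ref{app:convex}.

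\subsection{Smooth Losses and Active Constraints}

A smooth objective can be sharp only at a corner of $\X$. This is the case singled out by \citet{LWY}, in which $d$ independent constraints are active. Here the answer is different. Let $c_t=\nabla l(x_t,\xi_t)$, where the $\xi_t$ are independent with unknown law $P$, and let $l_P(x)=\E_P\,l(x,\xi)$.

\begin{assumption}[Smooth Convex Losses]
Each $l(\cdot,\xi)$ is convex and differentiable on a neighborhood of $\X$, and for $x,x'\in\X$,
\begin{equation}\label{A3}\tag{A3}
|l(x,\xi)|\le M(\xi),\quad \|\nabla l(x,\xi)\|\le M(\xi),\quad \|\nabla l(x,\xi)-\nabla l(x',\xi)\|\le M(\xi)\|x-x'\| .
\end{equation}
\end{assumption}

Let $\mathcal P$ be the set of laws with $\E_Pe^{sM}<\infty$ for all $s$. An estimator is \emph{consistent} if, under each $P\in\mathcal P$, its distance from the minimizers of $l_P$ tends to zero in probability. For a minimizer $x^\star$, let $\mathcal U$ be the closure of $\{u(x-x^\star):x\in\X,\ x\ne x^\star\}$. When $l_P$ is sharp, define its Cram\'er exponent
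\[
I(P)=\inf_{e\in\mathcal U}\ \sup_{s\ge0}\ -\log\E_P\exp\{-s\,e^\top\nabla l(x^\star,\xi)\}.
\]
It is positive, because $e^\top\nabla l_P(x^\star)$ is bounded away from zero on $\mathcal U$.

\begin{theorem}\label{thm:smooth}
Assume \eqref{A3}.

\noindent a) There is a consistent algorithm, depending only on $\X$ and $T$, such that for every $P\in\mathcal P$ with $l_P$ sharp and every $z>0$,
\[
\liminf_{T\to\infty}-\frac1T\log\Prob(\|\hat x_T-x^\star\|>z)\ge I(P).
\]

\noindent b) Let $P\in\mathcal P$ with $l_P$ sharp. Suppose that no $e\in\mathcal U$ has $\operatorname{ess\,inf}e^\top\nabla l(x^\star,\xi)=0$. Then every consistent estimator, even one that knows $l$ and observes $\xi_0,\dots,\xi_{T-1}$, satisfies
\[
\lim_{z\downarrow0}\ \limsup_{T\to\infty}-\frac1T\log\Prob(\|\hat x_T-x^\star\|>z)\le I(P).
\]
\end{theorem}

With additive noise $\sigma Z_t$ we have $I(P)=\kappa^2/2\sigma^2$, where $\kappa$ is the best sharpness constant. Part b) is the classical argument of \citet{Bah}. The content of the theorem is that one gradient per sample, with a fixed budget, attains that bound. The proof is in Appendix \ref{app:smooth}.

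\section{Proofs}\label{sec:proofs}

Dividing the observations by $\kappa$, we assume $\kappa=1$. We write
\[
\gamma=\sigma^{-2},\qquad a=a_d,\qquad \phi(q)=q-\frac{q^2}2=\frac{1-(1-q)^2}2 .
\]

\subsection{Proof of Theorem \ref{thm:main}a)}

At each step the algorithm chooses a stake $q(\theta)\ge0$ for each candidate $\theta$. It adds $\phi(q(\theta))-q(\theta)\,c_t^\top u(x_t-\theta)$ to that candidate's score. The score of the true optimum gives an exponential supermartingale, so it is rarely large. If the vectors $q(\theta)u(x_t-\theta)$ have weighted mean zero, then the weighted score grows by an amount that does not depend on $c_t$.

Lemma \ref{lem:weights} constructs the weights. Lemmas \ref{lem:sphere} and \ref{lem:query} find a query and stakes for which the growth is nearly $\mathcal E_d$. Proposition \ref{prop:path} adds up this growth along every sample path.

Fix $0<\eta\le1-1/(4a)$, so that $\eta\le1/4$. Put
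\[
r=\eta^2z/20,\qquad r_0=r\,\eta^{3\lceil1/\eta\rceil},\qquad\lambda=\eta^{3/2}.
\]
Let $\Theta\subset\X$ be an $\eta r_0$-net of $\X$ with $|\Theta|\le(3R/(\eta r_0))^d$, and let $\pi$ be uniform on $\Theta$. For $y\in\Theta$, let $\mathcal M_y$ be the compact convex set of probability measures $\mu$ on $\Theta$ satisfying
\begin{equation}\label{eq:cap}
\mu(B(\theta,2r))\le a+2\|\theta-y\|/z\qquad\text{for all }\theta\in\Theta .
\end{equation}
The right side exceeds one when $\|\theta-y\|\ge z/2$. Hence, for point masses,
\begin{equation}\label{eq:dirac}
\|\theta-y\|\ge z/2+2r\quad\Longrightarrow\quad\delta_\theta\in\mathcal M_y .
\end{equation}
If some $\mathcal M_y$ is empty, then by \eqref{eq:dirac} all of $\X$ is within $z/2+3r\le z$ of $y$, and we simply output $y$. So assume that none is empty. For $S:\Theta\to\mathbb R$ define
\begin{equation}\label{eq:Phi}
J(\mu,S)=\sum_\theta\mu(\theta)S(\theta)+\frac1\lambda\KL(\mu\|\pi),\qquad
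\Phi(S)=\max_{y\in\Theta}\ \min_{\mu\in\mathcal M_y}J(\mu,S).
\end{equation}
A pair $(y,\mu)$ is \emph{optimal} for $S$ if $y$ attains the maximum and $\mu$ attains the minimum for that $y$. The point $y$ plays the role of the leader.

\begin{lemma}\label{lem:weights}
If $(y,\mu)$ is optimal for some $S$, then every $x\in\X$ satisfies one of the following.
\begin{enumerate}
\item[(i)] $\mu(B(x,r))\le a+\eta$.
\item[(ii)] There is $\theta'\in\Theta$ with $\|\theta'-x\|\ge4r/\eta$ and $\mu(B(\theta',2r))\ge a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose both fail. Choose $y'\in\Theta$ within $r$ of $x$. Then $\mu(B(y',2r))>a+\eta$, so \eqref{eq:cap} gives $\|y'-y\|>\eta z/2=10r/\eta$. Call $\theta\in\Theta$ \emph{heavy} if $\mu(B(\theta,2r))\ge a$. Since (ii) fails, each heavy point is within $5r/\eta$ of $y'$. It is therefore closer to $y'$ than to $y$.

Let $\mu'$ minimize $J(\cdot,S)$ over $\mathcal M_{y'}$. Then $J(\mu',S)\le J(\mu,S)$ by the choice of $y$. Also $\mu'\ne\mu$, since $\mu'(B(y',2r))\le a$. At heavy points, $\mu'$ satisfies the constraints defining $\mathcal M_y$. At all other points, $\mu$ satisfies those constraints strictly. So $(1-s)\mu+s\mu'\in\mathcal M_y$ for small $s>0$. By strict convexity this measure has a smaller value of $J$ than $\mu$ does, a contradiction.
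\end{proof}

In the next lemma, $m$ should be thought of as the weight of a tight cluster. By querying beside the cluster we can choose the direction in which it pulls.

\begin{lemma}\label{lem:sphere}
Let $u_\theta$ be finitely many unit vectors, with nonnegative weights $\mu(\theta)$ of total $1-m$. Suppose that $\|\sum\mu(\theta)u_\theta\|\le m$. For a unit vector $e$, put $f_j=\sum\mu(\theta)(e^\top u_\theta)^j$ for $j=1,2$. Suppose $m+f_2>0$, and let
\[
\Lambda=\frac{(m-|f_1|)^2}{m+f_2}.
\]
Then there are $q(\theta)\in[0,2]$ and $q_0\in[0,1]$ such that
\[
\Big\|\sum\mu(\theta)q(\theta)u_\theta\Big\|=mq_0,\qquad \sum\mu(\theta)\phi(q(\theta))+m\phi(q_0)\ge\frac{1-\Lambda}2 .
\]
\end{lemma}

\begin{proof}
Changing the sign of $e$ if necessary, assume $f_1\ge0$. Let $s^\star=(m-f_1)/(m+f_2)\in[0,1]$ and $F(s)=\sum\mu(\theta)(1+s\,e^\top u_\theta)u_\theta$. Then
\[
\|F(0)\|\le m,\qquad\|F(s^\star)\|\ge e^\top F(s^\star)=f_1+s^\star f_2=m(1-s^\star).
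\]
So $\|F(s)\|=m(1-s)$ for some $s\in[0,s^\star]$. Take $q(\theta)=1+s\,e^\top u_\theta$ and $q_0=1-s$. The weighted sum of the values of $\phi$ is $\frac12(1-s^2(m+f_2))\ge\frac12(1-\Lambda)$.
\end{proof}

\begin{lemma}\label{lem:query}
If $(y,\mu)$ is optimal for some $S$, there are $x\in\X$ and $q:\Theta\to[0,2]$ such that $q(\theta)=0$ whenever $\|x-\theta\|<r_0$, and
\[
\Big\|\sum_\theta\mu(\theta)q(\theta)u(x-\theta)\Big\|\le11\eta,\qquad\sum_\theta\mu(\theta)\phi(q(\theta))\ge\mathcal E_d-6\eta .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: the median.} Let $\bar x$ minimize $\sum\mu(\theta)\|x-\theta\|$ over $\mathbb R^d$. We may take $\bar x\in\X$, since projection onto $\X$ increases none of these distances. Consider the disjoint annuli
\[
\{\theta:\rho<\|\theta-\bar x\|\le\rho\eta^{-3}\},\qquad\rho=r\eta^{3j},\quad j=1,\dots,\lceil1/\eta\rceil .
\]
One of them has mass at most $\eta$. Fix its radius $\rho\in[r_0,r]$. Call $\theta$ \emph{inner} if $\|\theta-\bar x\|\le\rho$, and \emph{outer} if $\|\theta-\bar x\|>\rho\eta^{-3}$.

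Let $m$ be the inner mass, and put $u_\theta=u(\bar x-\theta)$ for the points that are not inner. By optimality of $\bar x$, the sum of $\mu(\theta)u_\theta$ over these points is cancelled by subgradients of the inner terms. Its norm is thus at most $m$, and Lemma \ref{lem:sphere} applies.

\smallskip
\textit{Step 2: there is a direction $e$ with $\Lambda\le(1-2a)^2+2\eta$.} Apply Lemma \ref{lem:weights} at $\bar x$.

In case (i), $m\le a+\eta$. Some coordinate vector $e$ has $f_2\ge(1-m)/d$, and then $\Lambda\le\psi(m)$. Since $0\le\psi'\le2$ on $[0,1]$, the claim follows from \eqref{eq:cross}.

In case (ii), take $e=u(\bar x-\theta')$ and write $s_\theta=e^\top u_\theta$. The ball $B(\theta',2r)$ has mass at least $a$ and contains no inner point. By \eqref{eq:unit}, $s_\theta\ge1-\eta$ on this ball. With sums over the points that are not inner, put $D=\sum\mu(\theta)(1-|s_\theta|)\ge0$. The inequality $s^2\ge2|s|-1$ gives
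\[
m+f_2\ge1-2D .
\]
The identity $s=2\max\{s,0\}-|s|$ gives
\[
f_1\ge2a(1-\eta)-(1-m-D).
\]
Let $k=1-2a(1-\eta)$. Our choice of $\eta$ ensures $k\le1/2$. Hence
\[
0\le m-|f_1|\le k-D\le k(1-2D)\le k(m+f_2).
\]
So $m-|f_1|$ is at most $k$ and also at most $k(m+f_2)$. Therefore $\Lambda\le k^2\le(1-2a)^2+\eta$.

In both cases, Lemma \ref{lem:sphere} supplies stakes $q(\theta)$ and $q_0$ whose weighted $\phi$-value is at least $\frac12(1-(1-2a)^2)-\eta=\mathcal E_d-\eta$.

\smallskip
\textit{Step 3: the query.} Reset $q$ to zero on the annulus. This lowers the value by at most $\eta/2$. Put
\[
F=\sum_{\theta\text{ outer}}\mu(\theta)q(\theta)u_\theta,\qquad x=\bar x-\rho\eta^{-2}F .
\]
Then $\|F\|\le2$ and $\big|\|F\|-mq_0\big|\le2\eta$. The vector $x-\bar x$ is a combination of the vectors $\theta-\bar x$, with nonnegative coefficients of total at most $2\eta$. Thus $x\in\X$.

For outer $\theta$ we have $\|x-\theta\|\ge\rho\eta^{-3}(1-2\eta)\ge\rho$, and \eqref{eq:unit} gives $\|u(x-\theta)-u_\theta\|\le4\eta$. So the outer part of $\sum\mu(\theta)q(\theta)u(x-\theta)$ is within $8\eta$ of $F$.

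If $\|F\|\ge2\eta$, set $q=q_0$ on the inner points. Here $\|x-\bar x\|\ge2\rho/\eta$. So inner points satisfy $\|x-\theta\|\ge\rho$ and, by \eqref{eq:unit}, $\|u(x-\theta)+u(F)\|\le\eta$. The whole sum has norm at most $8\eta+\big|\|F\|-mq_0\big|+\eta\le11\eta$.

If $\|F\|<2\eta$, set $q=0$ on the inner points. The sum has norm at most $10\eta$, and the value falls by a further $m\phi(q_0)\le mq_0\le4\eta$.
\end{proof}

\noindent\textit{The Algorithm.} Start from $S_0=0$. At time $t$, take a pair $(y_t,\mu_t)$ optimal for $S_t$, and take $(x_t,q_t)$ from Lemma \ref{lem:query}. Query $x_t$, let $\tilde c_t=c_t\,\mathbb I[\|c_t\|\le\eta^{-1/2}]$, and update
\[
S_{t+1}=S_t+\Delta_t,\qquad\Delta_t(\theta)=\phi(q_t(\theta))-q_t(\theta)\,\tilde c_t^\top u(x_t-\theta).
\]
The output is $\hat x_T=y_T$.

\begin{proposition}\label{prop:path}
For every sequence of observations, $\Phi(S_T)\ge T(\mathcal E_d-20\sqrt\eta)$.
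\end{proposition}

\begin{proof}
Up to an additive constant, $\lambda J(\mu,S_t)$ is the relative entropy of $\mu$ from the law proportional to $\pi e^{-\lambda S_t}$. The measure $\mu_t$ minimizes it over the convex set $\mathcal M_{y_t}$. The Pythagorean inequality \citep{Csi} and Pinsker's inequality give, for $\mu\in\mathcal M_{y_t}$,
\[
J(\mu,S_t)\ge\Phi(S_t)+\frac1\lambda\KL(\mu\|\mu_t)\ge\Phi(S_t)+\frac1{2\lambda}\|\mu-\mu_t\|_1^2 .
\]
Add $\sum\mu(\theta)\Delta_t(\theta)$ to both sides and minimize over $\mu$. Since $y_t$ is one choice in the maximum defining $\Phi(S_{t+1})$,
\[
\Phi(S_{t+1})\ge\Phi(S_t)+\sum_\theta\mu_t(\theta)\Delta_t(\theta)-\frac\lambda2\|\Delta_t\|_\infty^2 .
\]
By Lemma \ref{lem:query}, the sum is at least $\mathcal E_d-6\eta-11\sqrt\eta\ge\mathcal E_d-14\sqrt\eta$. As $\|\Delta_t\|_\infty\le3\eta^{-1/2}$, the subtracted term is at most $5\sqrt\eta$. Finally, $\Phi(0)\ge0$.
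\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}a)]
Choose $\theta^\star\in\Theta$ within $\eta r_0$ of $x^\star$. We claim that
\begin{equation}\label{eq:super}
\E[e^{\gamma\Delta_t(\theta^\star)}\mid\F_t]\le e^{K\sqrt\eta},\qquad K=4\gamma+Le^{\gamma/2}.
\end{equation}
This is clear if $q=q_t(\theta^\star)$ is zero. Otherwise $\|x_t-\theta^\star\|\ge r_0$. Then $x_t\ne x^\star$, and \eqref{eq:unit} gives $\|u(x_t-\theta^\star)-u(x_t-x^\star)\|\le2\eta$. On the event $\|c_t\|\le\eta^{-1/2}$, Condition \eqref{A1} now gives
\[
\Delta_t(\theta^\star)\le-q\zeta_t-q^2/2+4\sqrt\eta .
\]
The complementary event has conditional probability at most $L\sqrt\eta$, and on it $\Delta_t(\theta^\star)\le1/2$. By \eqref{A2}, the left side of \eqref{eq:super} is at most $e^{4\gamma\sqrt\eta}+Le^{\gamma/2}\sqrt\eta$. This proves the claim.

Suppose that $\|y_T-x^\star\|>z$. Then $\|\theta^\star-y_T\|\ge z/2+2r$, so $\delta_{\theta^\star}\in\mathcal M_{y_T}$ by \eqref{eq:dirac}. Proposition \ref{prop:path} gives
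\[
S_T(\theta^\star)+\lambda^{-1}\log|\Theta|=J(\delta_{\theta^\star},S_T)\ge\Phi(S_T)\ge T(\mathcal E_d-20\sqrt\eta).
\]
By \eqref{eq:super} and Markov's inequality,
\[
\Prob(\|\hat x_T-x^\star\|>z)\le|\Theta|^{\gamma/\lambda}\exp\big\{-T\big(\gamma\mathcal E_d-(20\gamma+K)\sqrt\eta\big)\big\}.
\]
Choose $\eta$ with $(20\gamma+K)\sqrt\eta\le\gamma\varepsilon$. For this $\eta$, the size of $\Theta$ is at most a constant times $(R/z)^d$. Since $2R/z\ge2$, the prefactor is at most $(2R/z)^C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}b)}

We change measure in two phases, matching the two situations of Section \ref{sec:informal}. The first phase keeps many challengers plausible. The second confuses the leader with the challenger that the algorithm has tested least. We state this in a form that also serves for Theorem \ref{thm:convex}.

\begin{proposition}\label{prop:lower}
Let $V$ be a finite set. Let $\bar v$ and $v^i_w$, for $i\in\{0,1\}$ and $w\in V$, be bounded Borel vector fields on $\X$. Let $\theta^i_w$ be points with $\|\theta^0_w-\theta^1_w\|>2z_0$. Suppose that $\|v^0_w-v^1_w\|^2\le A_2$ everywhere. Suppose also that for every finite sequence $x_0,\dots,x_{n-1}\in\X$ there is $w\in V$ with
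\begin{equation}\label{eq:cheap}
\sum_{t<n}\|v^i_w(x_t)-\bar v(x_t)\|^2\le nA_i\qquad\text{for both }i=0,1 .
\end{equation}
For $b,\tau\in[0,1]$ put
\[
H=\max\big\{(1-\tau)A_0+\tau(1-b)^2A_2,\ (1-\tau)A_1+\tau b^2A_2\big\}.
\]
Let $\Prob^i_w$ be the law of the run when $c_t=v^i_w(x_t)+\sigma Z_t$. There is $C'$ such that, for every $T\ge1$ and every algorithm,
\[
\max_{i,w}\ \Prob^i_w(\|\hat x_T-\theta^i_w\|>z_0)\ge\exp\{-\gamma HT/2-C'\sqrt T\}.
\]
\end{proposition}

\begin{proof}
Define a law $\mathbb Q$ by $c_t=m_t+\sigma Z_t$, with means chosen as follows. For $t<n=\lfloor(1-\tau)T\rfloor$, let $m_t=\bar v(x_t)$. Let $W$ be the first element of $V$ satisfying \eqref{eq:cheap} for these $n$ queries. For $t\ge n$, let $m_t=b\,v^0_W(x_t)+(1-b)v^1_W(x_t)$. For each fixed $(i,w)$,
\[
\log\frac{d\mathbb Q}{d\Prob^i_w}=\frac\gamma2\sum_{t<T}\|m_t-v^i_w(x_t)\|^2+N^i_w,\qquad N^i_w=\frac1\sigma\sum_{t<T}(m_t-v^i_w(x_t))^\top Z_t .
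\]
On $\{W=w\}$, the first term is at most $\gamma(HT+A_2)/2$. Under $\mathbb Q$, each $N^i_w$ is a martingale sum with variance $O(T)$. By Chebyshev's inequality, there is a constant $C_1$ such that $G=\{\max_{i,w}N^i_w\le C_1\sqrt T\}$ has $\mathbb Q(G)\ge1/2$.

The output is always farther than $z_0$ from at least one of $\theta^0_W$ and $\theta^1_W$. So for some $(i,w)$ the event
\[
G\cap\{W=w\}\cap\{\|\hat x_T-\theta^i_w\|>z_0\}
\]
has $\mathbb Q$-probability at least $1/(4|V|)$. Its $\Prob^i_w$-probability is then at least $e^{-\gamma(HT+A_2)/2-C_1\sqrt T}/(4|V|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}b)]
Translate so that $B(0,\varrho)\subset\X$ with $\varrho>2z_0$. Let $V$ consist of the $2d$ signed coordinate vectors, and put $\theta^0_w=0$ and $\theta^1_w=\varrho w$. At a point $x$, write $e=u(x)$ and $e_w=u(x-\varrho w)$. With $\beta=a/(a+(1-a)/d)\in(0,1)$, define
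\begin{equation}\label{eq:fields}
\bar v=\beta e,\qquad v^0_w=e,\qquad v^1_w=\beta e+(1-\beta e^\top e_w)\,e_w .
\end{equation}
These give $2d+1$ distinct problems. We have $e_w^\top v^1_w=1$ for $x\ne\varrho w$, and all the fields have norm at most $\sqrt2$. So \eqref{A1} and \eqref{A2} hold.

The map $x\mapsto e_w$ is a subgradient of a convex function, and it equals $-w$ at the origin. Monotonicity gives $e^\top e_w\ge-e^\top w$. Hence
\[
\|v^1_w-\bar v\|\le1+\beta e^\top w,\qquad\|v^0_w-\bar v\|\le1-\beta,\qquad\|v^0_w-v^1_w\|\le2 .
\]
The average of $(1+\beta e^\top w)^2$ over $w\in V$ is at most $1+\beta^2/d$. Proposition \ref{prop:lower} therefore applies with
\[
A_0=(1-\beta)^2,\qquad A_1=1+\beta^2/d,\qquad A_2=4,\qquad b=a .
\]
Since $A_0<A_1$ and $(1-a)^2>a^2$, some $\tau\in(0,1)$ makes the two terms in $H$ equal. Then $H$ is their average with weights $a$ and $1-a$. By \eqref{eq:cross},
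\[
aA_0+(1-a)A_1=1-\psi(a)=4a(1-a).
\]
Also $a(1-a)^2A_2+(1-a)a^2A_2=4a(1-a)$. So $H=4a(1-a)=2\mathcal E_d$, as required.

Finally, \eqref{eq:limit} follows from a) and b), because $p_T(z_T)\ge p_T(z_0)$ and $\varepsilon$ is arbitrary.
\end{proof}

\section{Applications and Examples}\label{sec:ex}

\noindent\textbf{The Cost of a Kink.} The ratio $2\mathcal E_d$ compares the optimal exponent with Cram\'er's. The following values come from the formula for $a_d$.
\begin{center}
\begin{tabular}{c|cccccc}
$d$&$1$&$2$&$3$&$10$&$100$&$\infty$\\\hline
$\mathcal E_d$&$4/9$&$(3\sqrt5-5)/4$&$0.417$&$0.394$&$0.377$&$3/8$\\
$2\mathcal E_d$&$0.889$&$0.854$&$0.834$&$0.788$&$0.755$&$0.750$
\end{tabular}
\end{center}
At high confidence, stochastic approximation thus needs, in the worst case, between one eighth and one third more samples than the Cram\'er exponent suggests.
\medskip

\noindent\textbf{Active Constraints and Linear Programs.} In Theorem \ref{thm:smooth}, let $\X$ be defined by finitely many smooth convex constraints $l_i\le0$. Suppose that exactly $d$ of them are active at $x^\star$, with linearly independent gradients. Define sample Lagrange multipliers by
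\[
\nabla l(x^\star,\xi)+\sum_{i=1}^d\lambda_i(\xi)\nabla l_i(x^\star)=0 .
\]
The tangent cone has $d$ edges, and $\lambda_i(\xi)$ is a positive multiple of the derivative of $l(\cdot,\xi)$ along the $i$th edge. For $I'>0$, the set $\{b:\E e^{-b^\top\nabla l(x^\star,\xi)}\le e^{-I'}\}$ is convex and omits the origin. If it meets every edge, it meets every ray of the cone. Therefore
\[
I(P)=\min_{1\le i\le d}\ \sup_{s\ge0}\ -\log\E\,e^{-s\lambda_i(\xi)} .
\]
The optimal exponent is the cost of making the sample mean of one multiplier change sign. For a linear program with Gaussian costs, it is $\min_i(\E\lambda_i)^2/(2\operatorname{Var}\lambda_i)$.

\section{Conclusions}

At a sharp minimum, an exponent takes the place of the optimal covariance. Under the gradient condition its minimax value is $\mathcal E_d\kappa^2/\sigma^2$. For smooth convex losses minimized at a corner it is the Cram\'er exponent of the instance.

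Two questions remain. Our algorithms maintain weights on a net, so their running time is exponential in $d$, and we do not know whether a polynomial-time method attains the same exponents. Also, when convexity and isotropic Gaussian noise are imposed together, Theorem \ref{thm:convex}b) is exact for $d=1$ and as $d\to\infty$, but gives only bounds in between.

\appendix

\section{Convex Objectives: Proof of Theorem \ref{thm:convex}}\label{app:convex}

Theorem \ref{thm:main}a) applies to both restricted classes, so only lower bounds on the failure probability are needed. We keep the notation of the proof of Theorem \ref{thm:main}b), with $\kappa=1$.

\subsection{Proof of part a)}
The field $v^0_w$ is already a subgradient of $\|x\|$. We correct the mean of $v^1_w$ by a rare jump. Let $Y_t$ be independent Bernoulli variables with mean $p\in(0,1)$, and set
\[
c_t=v^1_w(x_t)+\sigma Z_t+\frac{Y_t}p\big(e_w(x_t)-v^1_w(x_t)\big).
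\]
The conditional mean is $e_w(x_t)$, a subgradient of $\|x-\varrho w\|$. The vector $e_w-v^1_w$ is orthogonal to $e_w$ and has norm at most one, so \eqref{A2} holds. With probability $(1-p)^T$ there is no jump, and conditionally on this the run has law $\Prob^1_w$. The bound of Theorem \ref{thm:main}b) thus holds with an extra factor $(1-p)^T$. Let $T\to\infty$ and then $p\to0$. \qed

\subsection{Proof of part b)}
When $d=1$, the fields $v^i_w$ in \eqref{eq:fields} are subgradients of $|x-\theta^i_w|$. For general $d$, use these fields in the first coordinate. In the remaining coordinates, give every field, including $\bar v$, the value $u(x_2,\dots,x_d)$. The $v^i_w$ are then subgradients of the convex $1$-sharp functions $|x_1-\theta^i_w|+\|(x_2,\dots,x_d)\|$. Differences between fields are unchanged, so we obtain the bound $\mathcal E_1=4/9$.

For the other bound, the objective with optimum at the origin also depends on $w$. Let $P_w$ be the projection onto $w^\perp$, and let $\epsilon=d^{-1/4}/3$. Define
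\[
l^0_w(x)=\max\{\|x\|,\ w^\top x+(1-\epsilon)\|P_wx\|\},\qquad l^1_w(x)=|w^\top x-\varrho|+\|P_wx\| .
\]
These are convex and $1$-sharp, with minimizers $0$ and $\varrho w$. Write $e=u(x)$, $n=u(P_wx)$, $s=w^\top e$ and $s_\perp=\|P_we\|$, so that $e=sw+s_\perp n$. Take $\bar v=e$ and the subgradients
\[
v^0_w=\begin{cases}w+(1-\epsilon)n&\text{if }s+(1-\epsilon)s_\perp>1,\\ e&\text{otherwise,}\end{cases}
\qquad
v^1_w=\begin{cases}-w+n&\text{if }w^\top x\le\varrho,\\ w+n&\text{otherwise.}\end{cases}
\]

We first check \eqref{eq:cheap}. The first case of $v^0_w$ requires $s>\epsilon$. At a given $x$, this holds for at most $\epsilon^{-2}=9\sqrt d$ of the $2d$ choices of $w$, and for those $\|v^0_w-e\|^2\le2$. Next, $1-s_\perp\le s^2$ when $n\ne0$, and $s>0$ when $w^\top x>\varrho$. Hence
\begin{equation}\label{eq:rival}
\|v^1_w-e\|^2\le(1+s)^2+(1-s_\perp)^2\|n\|^2\le1+4|s| .
\end{equation}
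The average of $|s|$ over $w$ is at most $d^{-1/2}$. So the average of $\|v^0_w-e\|^2+4|s|$ over $w$ is at most $13/\sqrt d$ at every $x$. Choosing $w$ to minimize the sum of this quantity over the queries gives \eqref{eq:cheap}, with $A_0=13/\sqrt d$ and $A_1=1+13/\sqrt d$.

We next bound $\|v^0_w-v^1_w\|^2$. In the first case of $v^0_w$ it is at most $4+\epsilon^2$. In the second case, if $n=0$, it is at most $4$ by \eqref{eq:rival}. If $n\ne0$, then $s<1$, and squaring $(1-\epsilon)s_\perp\le1-s$ gives $(1-\epsilon)^2(1+s)\le1-s$. As $\epsilon\le1/3$, this forces $s\le5/13$, and \eqref{eq:rival} gives at most $(1+s)^2+1<4$. So we may take $A_2=4+\epsilon^2$.

With $b=1/4$ and $\tau=1/3$, Proposition \ref{prop:lower} applies with $H\le3/4+9/\sqrt d$. \qed

\section{Smooth Losses: Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

\subsection{The algorithm}
We compare all pairs of candidates at once, and choose the queries so that no comparison can be won by both sides. The algorithm below makes $T+\lceil\sqrt T\rceil$ queries. Using the largest $T$ that fits a given budget changes neither consistency nor the exponent. Throughout, $T$ is large.

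Fix positive Lipschitz functions $s_1\equiv1,s_2,\dots$ on the unit sphere that are uniformly dense among the positive continuous functions. By repeating terms, arrange that $1/j\le s_j\le j$ and that $\log s_j$ is $j$-Lipschitz. Let $k=\lceil\log T\rceil$, and let $\Theta\subset\X$ be a $T^{-3}$-net of size polynomial in $T$. A \emph{candidate} is a pair $h=(\theta,s)$ with $\theta\in\Theta$ and $s\in\{s_1,\dots,s_k\}$. Candidates $h$ and $h'=(\theta',s')$ are \emph{rivals} if $\|\theta-\theta'\|>1/T$. For rivals, put $w=u(\theta'-\theta)$ and
\[
\chi(x)=\min\{1,T^2\|x-\theta\|\},\qquad p(x)=\frac{s(u(x-\theta))}{s(w)}\,u(x-\theta),\qquad p(\theta)=0 .
\]
Define $\chi'$ and $p'$ by exchanging $h$ and $h'$. Set
\[
b_{h,h'}=\chi p-(1-\chi)p',\qquad\text{so that}\qquad b_{h,h'}+b_{h',h}=(\chi+\chi'-1)(p+p').
\]
Note that $\|b_{h,h'}\|\le k^2$. At each point at least one of $\chi,\chi'$ equals one, so $\chi+\chi'-1=\min\{\chi,\chi'\}$. Hence $b_{h,h'}+b_{h',h}$ is continuous. It is a combination of $x-\theta$ and $x-\theta'$ with bounded nonnegative coefficients. If $F$ is any weighted average of these sums, then $x\mapsto x-\alpha F(x)$ maps $\X$ into itself for small $\alpha>0$. By Brouwer's theorem, $F$ has a zero in $\X$.

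Let $\tilde c_t=c_t\,\mathbb I[\|c_t\|\le k]$, and define the scores
\[
W_t(h,h')=\sum_{j<t}\tilde c_j^\top b_{h,h'}(x_j).
\]
At time $t$, weight each pair of rivals in proportion to $\exp\{(W_t(h,h')+W_t(h',h))/\sqrt T\}$. Query a zero $x_t$ of the resulting average $F$. The increments of $W_t(h,h')+W_t(h',h)$ then have weighted mean zero, and they are bounded by $2k^3$. By Hoeffding's lemma, the logarithm of the total weight grows by at most $2k^6/T$ per step. The number of pairs is polynomial in $T$. So on every sample path, for all rivals,
\begin{equation}\label{eq:pair}
W_T(h,h')+W_T(h',h)\le\sqrt T\,\big(O(\log T)+2k^6\big)\le T^{2/3}/2 .
\end{equation}

Call $h$ a \emph{winner} if $W_T(h,h')>T^{2/3}$ for all its rivals $h'$. If there is a winner, output its point $\theta$. Otherwise, run $n=\lceil\sqrt T\rceil$ steps of projected stochastic gradient descent with step size $n^{-1/2}$, and output the average iterate. This fallback has expected optimality gap at most $(R^2+\E M^2)/(2\sqrt n)$ \citep{NJLS}, so it is consistent.

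\subsection{Proof of part a)}

Fix $P\in\mathcal P$ and a minimizer $x^\star$ of $l_P$. Write $G=\nabla l(x^\star,\xi)$. Fix one function $s$ from the sequence, and put $g(e)=s(e)e$ on the sphere. Let $h=(\theta,s)$ with $\|\theta-x^\star\|\le T^{-3}$.

\begin{lemma}\label{lem:valid}
There is a constant $C$, depending only on $s$, such that for every rival $h'$ of $h$ and every $x\in\X$ there are $e_1,e_2\in\mathcal U$ with
\[
s(w)\,b_{h,h'}(x)^\top\nabla l(x,\xi)\ge\big[\chi(x)g(e_1)+(1-\chi(x))g(e_2)\big]^\top G-\frac{Ck}TM(\xi)\qquad\text{for all }\xi .
\]
\end{lemma}

\begin{proof}
Let $e_2=u(\theta'-x^\star)$. Let $e_1=u(x-x^\star)$, or $e_1=e_2$ if $x=x^\star$.

If $x\ne x^\star$, then \eqref{eq:unit} gives $\chi\|u(x-\theta)-e_1\|\le2/T$. If $x=x^\star$, then $\chi\le1/T$. As $g$ is bounded and Lipschitz, in both cases $s(w)\chi p=\chi g(e_1)+O(1/T)$. By convexity, $e_1^\top\nabla l(x,\xi)\ge e_1^\top G$. This deals with the first term of $b_{h,h'}$.

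The second term vanishes unless $\|x-\theta\|<T^{-2}$. In that case \eqref{eq:unit} gives $\|u(x-\theta')+w\|\le2/T$. Since $\log s'$ is $k$-Lipschitz, $p'(x)=-w+O(k/T)$. Also $\|w-e_2\|\le2/T^2$. Thus $-s(w)p'(x)=g(e_2)+O(k/T)$. Finally, $\|\nabla l(x,\xi)-G\|\le2M(\xi)/T^2$ by \eqref{A3}.
\end{proof}

\noindent\textit{The exponent.} Let $l_P$ be sharp and let $0<I'<I(P)$. For $e\in\mathcal U$, the numbers $\alpha>0$ with $\E e^{-\alpha e^\top G}<e^{-I'}$ form a nonempty interval. This expectation is jointly continuous in $(\alpha,e)$. A partition of unity therefore gives a positive continuous function $s$ on the sphere with
\[
\E\,e^{-g(e)^\top G}<e^{-I'}\qquad\text{for all }e\in\mathcal U .
\]
Since $\mathcal U$ is compact, we may take $s$ from our dense sequence. Lemma \ref{lem:valid} and convexity of the exponential give
\[
\E\big[e^{-s(w)\tilde c_t^\top b_{h,h'}(x_t)}\mid\F_t\big]\le\Prob(M>k)+e^{-I'}+\E\big[e^{\|s\|_\infty M}(e^{CkM/T}-1)\big]=e^{-I'}+o(1),
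\]
uniformly in $t$ and $h'$. The last step is dominated convergence. Markov's inequality now gives
\[
\Prob\big(W_T(h,h')\le T^{2/3}\big)\le e^{\|s\|_\infty T^{2/3}}\big(e^{-I'}+o(1)\big)^T .
\]
By a union bound over the rivals, $h$ is a winner except with probability $e^{-I'T+o(T)}$. When it is a winner, \eqref{eq:pair} shows that none of its rivals is. The output is then within $2/T$ of $x^\star$. Let $I'\uparrow I(P)$.
\smallskip

\noindent\textit{Consistency.} Now let $P\in\mathcal P$ be arbitrary and take $s\equiv1$. Optimality of $x^\star$ gives $e^\top\E G\ge0$ on $\mathcal U$. Also $\E[M\,\mathbb I[M>k]]\le e^{-k}\E[Me^M]=O(1/T)$. By Lemma \ref{lem:valid}, the increments of $W_t(h,h')$ have conditional mean at least $-O(k^2/T)$. They are bounded by $k^3$. Azuma's inequality and a union bound show that, with probability tending to one, $W_T(h,h')\ge-T^{2/3}/2$ for every rival $h'$. By \eqref{eq:pair}, no rival of $h$ is then a winner. So the output is either within $2/T$ of $x^\star$ or equal to the consistent fallback. \qed

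\subsection{Proof of part b)}
Take $e\in\mathcal U$, and put $Y=e^\top\nabla l(x^\star,\xi)$ and $I_e=\sup_{s\ge0}-\log\E e^{-sY}$. It suffices to bound the limit by $I_e$ whenever $I_e$ is finite. Finiteness rules out $\operatorname{ess\,inf}Y>0$, so the hypothesis gives $P(Y<0)>0$. Sharpness gives $\E Y>0$. Hence $s\mapsto\E e^{-sY}$ is strictly convex and has its minimum at some $s_0>0$.

For $s>s_0$, let $Q_s\in\mathcal P$ have density proportional to $e^{-sY}$ with respect to $P$. Then $\E_{Q_s}Y<0$, and $\KL(Q_s\|P)\to I_e$ as $s\downarrow s_0$. The first fact gives a feasible descent direction for $l_{Q_s}$ at $x^\star$. So $x^\star$ is at positive distance from the minimizers of $l_{Q_s}$. For small $z$, consistency implies that the event $\{\|\hat x_T-x^\star\|>z\}$ has probability tending to one under $Q_s$. By the law of large numbers for the log-likelihood ratio, its probability under $P$ is at least $e^{-T\KL(Q_s\|P)-o(T)}$. Let $z\downarrow0$ and then $s\downarrow s_0$. \qed

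\end{document}
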